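# One Induction Suffices for the Transferability of Laplace-Transform Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral graph networks with Laplace transform filters give similar outputs on graphs with similar diffusion. The original proof treats transfer in one direction and in both directions separately, each time unrolling an error recursion together with a growth recursion. This note derives both results from one induction with three inequalities and no summation over layers. The idea is to allow unrelated inputs on the two graphs and to measure their distance *after filtering*. The resulting constant is optimal and corrects an interchange of exponents in the original statement. For un-normalized Laplacians, the same argument removes the bias term from the bound.

## 1 Introduction

A network trained on one graph is useful on a similar graph only if its output changes little between them. This property, transferability, has been established for graphs approximating a common metric measure space (Levie et al., 2021) or graphon (Ruiz et al., 2020), and for graphs with close resolvents (Koke, 2023; Koke et al., 2023).

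The paper *Laplace-Transform-Filters render spectral Graph Neural Networks transferable*, cited below as [S], compares graphs through their diffusion flows. Its main result bounds the transfer error of a network by that of its filters [S, Thms. 4.6 and 4.7], and the latter by the difference of the flows [S, Thm. 4.4]. A graph-level version for coarse-graining appears in Koke et al. (2026).

**Contributions:** This note gives a shorter, self-contained proof. The single-filter step is already one line in [S] and is kept. The network step is replaced by Lemma 4.5, which yields both network theorems by substitution. The same lemma gives a bound independent of the biases (Corollary 4.6). Section 5 adds a direct proof of the coarse-graining estimate through which [S] applies its theorem.

**Caveat:** Read literally, [S, Thms. 4.6 and 4.7] are false. I prove them in the form that the proofs in [S] establish, which differs from the printed form in three places.

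1. The printed factor is $KC^KW^{K-1}$, whereas the computation in [S, App. E] ends with $KC^{K-1}W^K$. The latter implies the printed factor when $W\le C$. The printed factor fails for every $W>C$.
2. In the monodirectional case, $C$ must bound the filters on both graphs. The proof in [S] uses this.
3. The bidirectional case needs control of the intertwining operators. The condition $\|J\|,\|\tilde J\|\le1$ is introduced inside the proof in [S, App. H.7].

Appendix C gives a counterexample for each point. Two smaller corrections are noted after Corollary 4.3 and Theorem 4.7.

## 2 Background: Graphs, Filters and Networks

**Signals:** Graphs are finite, possibly directed, and have node weights $\mu_j>0$. Feature matrices have norm $\|X\|^2=\sum_{j,k}\mu_j|X_{jk}|^2$. Maps between node signals carry the induced operator norm, and weight matrices the spectral norm. Thus $\|SXW\|\le\|S\|\|X\|\|W\|$. Scalars may be real or complex.

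**Laplacians:** Each graph has a Laplacian $L$, of which only $\sup_{t\ge0}\|e^{-tL}\|<\infty$ is required. This holds if $L$ is positive semi-definite. It also holds for the un-normalized Laplacian $M^{-1}(D-A)$, where $M=\operatorname{diag}(\mu_j)$, the adjacency matrix $A$ is non-negative and $D$ contains its row sums. In that case $L\mathbb 1=0$ and $e^{-tL}$ is stochastic.

**Networks:** Fix finitely many filter functions $\psi_i$ and an entrywise 1-Lipschitz activation $\rho$ with $\rho(0)=0$. The network $\Phi(L,\cdot)$ is the composition of the layers

$$X\longmapsto\rho\Big(\sum_i\psi_i(L)XW_i^\ell+B^\ell\Big),\qquad B^\ell=\mathbb 1b_\ell^{\mathsf T},\qquad \ell=1,\dots,K. \tag{1}$$

The parameters $W_i^\ell$ and $b_\ell$ are the same on every graph.

## 3 Which Graphs Are Similar? Comparing Diffusion Flows

Let $G,\tilde G$ have Laplacians $L,\tilde L$. Let the linear map $J$ carry signals from $G$ to $\tilde G$, and let $\tilde J$ carry them back. Building on the diffusion distance of Hammond et al. (2013), [S] considers

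$$\theta=\sup_{t\ge0}\|Je^{-tL}-e^{-t\tilde L}J\|,\qquad \eta(t)=\|e^{-tL}-\tilde Je^{-t\tilde L}J\|.$$

The graphs are *monodirectionally similar* if $\theta$ is small, and *bidirectionally similar* if $\eta$ decays quickly. For networks, [S] also imposes the following condition.

**Definition 3.1.** A linear map $T$ between signal spaces is **compatible** if $T\rho(U)=\rho(TU)$ for all $U$ and, when biases are enabled, $T\mathbb 1=\mathbb 1$.

## 4 Proving Transferability

### 4.1 The Filter Class

**Definition 4.1.** A **Laplace transform filter** is a function $\psi(z)=\int_{[0,\infty)}e^{-tz}\,d\nu(t)$, where the measure $\nu$ has finite total variation $\|\nu\|$. It acts as $\psi(L)=\int e^{-tL}\,d\nu(t)$.

Examples are $e^{-t_0z}$ for $t_0\ge0$, and $(z+a)^{-k}$ for $a>0$ and $k\in\mathbb N$. All filters below belong to this class.

### 4.2 Single Filters

Integrating the difference of the flows gives the first step (Appendix B.1).

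**Theorem 4.2** ([S, Thm. 4.4]).

$$\|J\psi(L)-\psi(\tilde L)J\|\le\|\nu\|\,\theta,\qquad \|\psi(L)-\tilde J\psi(\tilde L)J\|\le\int\eta\,d|\nu|.$$

**Corollary 4.3** (cf. [S, Cor. 4.5]). *Suppose $\eta_n(t)=\|e^{-tL_n}-\tilde J_ne^{-t\tilde L}J_n\|\to0$ for every $t>0$. Suppose also that $\sup_{n,t}\|e^{-tL_n}\|<\infty$, which is automatic for positive semi-definite $L_n$. Then $\|\psi(L_n)-\tilde J_n\psi(\tilde L)J_n\|\to0$ if and only if $\lim_{z\to+\infty}\psi(z)=0$ or $\eta_n(0)\to0$.*

The second alternative is omitted in [S]. It cannot occur when the graphs $G_n$ have more nodes than $\tilde G$, since then $\tilde J_nJ_n$ has a kernel and $\eta_n(0)\ge1$.

### 4.3 From Filters to Networks

Assume that, in every layer and on both graphs,

$$\sum_i\|W_i^\ell\|\le W,\qquad \|B^\ell\|\le B,\qquad \|\psi_i(L)\|,\|\psi_i(\tilde L)\|\le C,\qquad q:=CW>1. \tag{2}$$

Put $p(X)=\|X\|+B/(q-1)$ and

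$$\begin{aligned}
\delta&=\max_i\|J\psi_i(L)-\psi_i(\tilde L)J\|,\\
\delta_1&=\max_i\|\psi_i(L)-\tilde J\psi_i(\tilde L)J\|,\\
\delta_2&=\max_i\|\psi_i(\tilde L)(J\tilde J-\mathrm{Id})\|.
\end{aligned}$$

By Theorem 4.2, $\delta\le\theta\max_i\|\nu_i\|$ and $\delta_1\le\max_i\int\eta\,d|\nu_i|$.

#### 4.3.1 The Node Level

**Theorem 4.4** (Main theorem; [S, Thms. 4.6 and 4.7]). *Assume (2).*

*(a) If $J$ is compatible, then*

$$\|J\Phi(L,X)-\Phi(\tilde L,JX)\|\le KC^{K-1}W^K\,p(X)\,\delta.$$

*(b) If $\tilde J$ is compatible and $\|J\|,\|\tilde J\|\le1$, then*

$$\|\Phi(L,X)-\tilde J\Phi(\tilde L,JX)\|\le KC^{K-1}W^K\,p(X)\,(\delta_1+\delta_2).$$

The two parts look different because the input error is zero in (a), while in (b) it is $\|X-\tilde JJX\|$, which need not be small. A layer, however, sees its input only through the filters, and after filtering the input error is small in both cases. This suggests a statement about arbitrary pairs of inputs.

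**Lemma 4.5.** *Assume (2). Let $(\Lambda,\Lambda')$ be $(L,\tilde L)$ or $(\tilde L,L)$, and let $T$ be a compatible map from the first graph to the second. Write $S_i=\psi_i(\Lambda)$, $S_i'=\psi_i(\Lambda')$ and*

$$\varepsilon=\max_i\|TS_i-S_i'T\|,\qquad d(U,V)=\max_i\|TS_iU-S_i'V\|.$$

*Then for all inputs $U,V$,*

$$\|T\Phi(\Lambda,U)-\Phi(\Lambda',V)\|\le Wq^{K-1}\big[d(U,V)+(K-1)\,\varepsilon\,p(U)\big]. \tag{3}$$

Since $U$ and $V$ are arbitrary, one can induct by removing the *first* layer. Doing so multiplies the bracket in (3) by at most $q$. Appendix B.2 carries this out and deduces the theorem. A different choice of $p$ gives more (Appendix B.3).

**Corollary 4.6.** *If $L\mathbb 1=0$ and $\tilde L\mathbb 1=0$, then Theorem 4.4 holds with $\|X\|$ in place of $p(X)$. Neither a bound on the biases nor $CW>1$ is needed.*

#### 4.3.2 The Graph Level

Graph embeddings are formed by $\Omega(X)_k=\sum_j\mu_j|X_{jk}|$ and compared in the Euclidean norm. Let $\mu(G)$ denote the total node weight, and let $E_a,E_b$ be the left-hand sides in Theorem 4.4.

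**Theorem 4.7** (cf. [S, Thm. 4.9]). *The distance $\|\Omega(\Phi(L,X))-\Omega(\Phi(\tilde L,JX))\|$ is at most $\mu(\tilde G)^{1/2}E_a$ if $\Omega\circ J=\Omega$, and at most $\mu(G)^{1/2}E_b$ if $\Omega\circ\tilde J=\Omega$.*

The proof is in Appendix B.4. The square-root factors are missing in [S], and Appendix C shows that they are needed.

## 5 Example Setting: Transfer between Resolutions

Let $G$ be undirected with un-normalized Laplacian $L$. Split its edges into strong and regular ones, so that $L=L_{\rm high}+L_{\rm reg}$. The *clusters* are the connected components formed by the strong edges. The coarse graph $\underline G$, with Laplacian $\underline L$, has one node per cluster, and its node and edge weights are obtained by summation. The map $J^\downarrow$ takes weighted averages over clusters, and $J^\uparrow$ copies each value back to its cluster.

**Proposition 5.1.** *Let $\lambda$ be the smallest positive eigenvalue of $L_{\rm high}$, and let $r=\|L_{\rm reg}\|$. Then*

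$$\|e^{-tL}-J^\uparrow e^{-t\underline L}J^\downarrow\|\le e^{-\lambda t}+\frac{r(2+rt)}{\lambda}.$$

Appendix D proves this and deduces the rate stated in [S, eq. (3)].

Here $J^\uparrow$ is compatible, both maps have norm one, and $J^\downarrow J^\uparrow=\mathrm{Id}$, so $\delta_2=0$. For the filters $e^{-kt_0z}$ with $1\le k\le m$ one may take $C=1$. Corollary 4.6 then gives, whatever the biases,

$$\|\Phi(L,X)-J^\uparrow\Phi(\underline L,J^\downarrow X)\|\le KW^K\|X\|\Big(e^{-\lambda t_0}+\frac{r(2+rmt_0)}{\lambda}\Big).$$

## 6 Conclusion

Once inputs are compared after filtering, monodirectional and bidirectional transferability are the same estimate, applied to $J$ in one case and to $\tilde J$ in the other. One induction proves it with the optimal constant, and shows that biases do not enter the bound when diffusion preserves constants.

## References

[S] Anonymous. Laplace-Transform-Filters render spectral Graph Neural Networks transferable. Manuscript under double-blind review.

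D. Burgarth, P. Facchi, H. Nakazato, S. Pascazio, K. Yuasa. Generalized adiabatic theorem and strong-coupling limits. *Quantum* 3:152, 2019.

F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.* 68:5680–5695, 2020.

D. K. Hammond, Y. Gur, C. R. Johnson. Graph diffusion distance: A difference measure for weighted graphs based on the graph Laplacian exponential kernel. *IEEE GlobalSIP*, 419–422, 2013.

C. Koke. Limitless stability for graph convolutional networks. arXiv:2301.11443, 2023.

C. Koke. Large coupling convergence beyond definiteness. arXiv:2601.18055, 2026a.

C. Koke. Di-graphs with tightly connected clusters: Effective graph Laplacians and resolvent convergence. arXiv:2601.18057, 2026b.

C. Koke, A. Saroha, Y. Shen, M. Eisenberger, D. Cremers. ResolvNet: A graph convolutional network with multi-scale consistency. arXiv:2310.00431, 2023.

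C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein, D. Cremers. Graph neural networks are not continuous across graph resolutions. *ICML*, 2026. arXiv:2605.31315.

R. Levie, W. Huang, L. Bucci, M. Bronstein, G. Kutyniok. Transferability of spectral graph convolutional neural networks. *JMLR* 22(272):1–59, 2021.

O. Post. *Spectral Analysis on Graph-like Spaces.* Lecture Notes in Mathematics 2039, Springer, 2012.

L. Ruiz, L. F. O. Chamon, A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.

Z. Wang, L. Ruiz, A. Ribeiro. Stability to deformations of manifold filters and manifold neural networks. *IEEE Trans. Signal Process.* 72:2130–2146, 2024.

## A Further Discussion of Earlier Proofs

**Laplace-Transform-Filters [S]:** The layerwise error is computed three times, in Theorems E.1, H.16 and H.17. A second recursion, for the hidden features, is solved by a geometric series and inserted into a sum over layers. The bidirectional computation carries three error terms and needs the size of the hidden features on both graphs. Appendix B.2 has one layer computation, tracks feature size on one graph, and solves no recursion. The bidirectional case costs one algebraic identity.

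**Limitless Stability (Koke, 2023) and ResolvNet (Koke et al., 2023):** The first gives monodirectional bounds without biases, with the same dependence on depth as Theorem 4.4. The second gives both kinds of bound for resolvent filters under coarse-graining. Its bounds contain a bias term of the kind that Corollary 4.6 removes.

**Continuity across Resolutions (Koke et al., 2026):** This is the closest later work. Its main theorem is a graph-level bound for coarse-graining, stated with an unspecified constant. For the read-out $\Omega$, its spectral case follows from Theorems 4.2, 4.4 and 4.7. It also treats message-passing networks, which lie outside the theorem of [S]. For this paper and the preceding two, my comparison rests on their main texts and not on their appendices.

**Borrowed ideas:** Propagating errors through Lipschitz layers is standard (Gama et al., 2020; Levie et al., 2021). The shift in $p$ is the usual fixed-point shift for an affine recursion. Passing between $\psi(L)-\tilde J\psi(\tilde L)J$ and an intertwining error is familiar from quasi-unitary equivalence (Post, 2012). Filters defined by Laplace transforms also appear in Wang et al. (2024). Appendix D uses the standard fast–slow splitting for strong-coupling limits (cf. Burgarth et al., 2019). What this note adds is the induction hypothesis (3), the reduction of both theorems to it, and the removal of the bias term.

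## B Proofs for Section 4

### B.1 Proof of Theorem 4.2 and Corollary 4.3

For the theorem, take norms under the integrals in

$$J\psi(L)-\psi(\tilde L)J=\int(Je^{-tL}-e^{-t\tilde L}J)\,d\nu,\qquad \psi(L)-\tilde J\psi(\tilde L)J=\int(e^{-tL}-\tilde Je^{-t\tilde L}J)\,d\nu.\quad\square$$

For the corollary, first note that $\eta_n(t)$ is bounded uniformly in $n$ and $t>0$. Indeed, the bounded family $\{e^{-t\tilde L}\}_{t>0}$ has bounded coordinates in a basis $e^{-t_1\tilde L},\dots,e^{-t_m\tilde L}$ of its span, and each sequence $\tilde J_ne^{-t_k\tilde L}J_n$ is bounded by hypothesis.

Now split off the atom at $t=0$ in the second integral. Dominated convergence gives

$$\|\psi(L_n)-\tilde J_n\psi(\tilde L)J_n\|=|\nu(\{0\})|\,\eta_n(0)+o(1).$$

It also gives $\nu(\{0\})=\lim_{z\to+\infty}\psi(z)$. Both directions follow. $\square$

### B.2 Proof of Lemma 4.5 and Theorem 4.4

*Proof of the lemma.* Let $U_1,V_1$ be the outputs of the first layer on the two graphs. By compatibility, $T$ passes through $\rho$ and maps one bias to the other. Since $\rho$ is 1-Lipschitz,

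$$\|TU_1-V_1\|\le\Big\|\sum_i(TS_iU-S_i'V)W_i^1\Big\|\le W\,d(U,V). \tag{4}$$

This is the case $K=1$. Next, $\|U_1\|\le q\|U\|+B$, which is equivalent to

$$p(U_1)\le q\,p(U). \tag{5}$$

Finally, $TS_iU_1-S_i'V_1=S_i'(TU_1-V_1)+(TS_i-S_i'T)U_1$, so (4) gives

$$d(U_1,V_1)\le q\,d(U,V)+\varepsilon\,p(U_1). \tag{6}$$

For $K\ge2$, apply the induction hypothesis to the remaining $K-1$ layers with inputs $U_1,V_1$. By (6) and (5), the error is at most

$$Wq^{K-2}\big[d(U_1,V_1)+(K-2)\varepsilon p(U_1)\big]\le Wq^{K-1}\big[d(U,V)+(K-1)\varepsilon p(U)\big].\quad\square$$

*Proof of the theorem.* Note that $Wq^{K-1}=C^{K-1}W^K$.

(a) Use (3) with $(T,U,V)=(J,X,JX)$. Then $\varepsilon=\delta$ and $d(U,V)\le\delta\|X\|\le\delta\,p(X)$.

(b) Use (3) with $(T,U,V)=(\tilde J,JX,X)$. Then $d(U,V)\le\delta_1\|X\|$, and the identity

$$\tilde J\psi_i(\tilde L)-\psi_i(L)\tilde J=\big(\tilde J\psi_i(\tilde L)J-\psi_i(L)\big)\tilde J-\tilde J\psi_i(\tilde L)(J\tilde J-\mathrm{Id})$$

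gives $\varepsilon\le\|\tilde J\|(\delta_1+\delta_2)$. For $J,\tilde J$ of any norm, the error is therefore at most

$$C^{K-1}W^K\big[\delta_1\|X\|+(K-1)\|\tilde J\|(\delta_1+\delta_2)\,p(JX)\big].$$

If both norms are at most one, the bracket is at most $K(\delta_1+\delta_2)p(X)$. $\square$

### B.3 Proof of Corollary 4.6

The proof of the lemma uses only two properties of $p$: inequality (5), and $\|(TS_i-S_i'T)U\|\le\varepsilon p(U)$. It therefore suffices to find a function with these properties that is bounded by $\|U\|$.

Without biases, take $p(U)=\|U\|$. With biases, take the distance to the constant signals, $p(U)=\min_c\|U-\mathbb 1c^{\mathsf T}\|$. Both $S_i$ and $S_i'$ multiply constants by $\psi_i(0)$. Hence each layer maps constants to constants. It is also $q$-Lipschitz, which gives (5). Since $T\mathbb 1=\mathbb 1$, the operator $TS_i-S_i'T$ annihilates constants, which gives the second property. $\square$

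### B.4 Proof of Theorem 4.7

For signals $U,V$ on a graph $H$, the reverse triangle and Cauchy–Schwarz inequalities give

$$\|\Omega(U)-\Omega(V)\|^2\le\sum_k\Big(\sum_j\mu_j|U_{jk}-V_{jk}|\Big)^2\le\mu(H)\|U-V\|^2.$$

Apply this to the two signals compared in Theorem 4.4(a) or (b), and use the assumed invariance of $\Omega$. $\square$

## C Optimality and the Need for the Corrections

Throughout, take unit node weights, $\rho=\mathrm{id}$, no biases, one filter, and the scalar weight $W$ in every layer. Polynomials in $e^{-z}$ are Laplace transform filters, so $\psi$ can be given arbitrary values at finitely many points of $[0,\infty)$.

Let $G,\tilde G$ each consist of one edge, with distinct positive weights $w,\tilde w$. Take $J=\tilde J=\mathrm{Id}$ and $X=(1,-1)^{\mathsf T}$. Choose $\psi(0)=0$, $\psi(2w)=a$ and $\psi(2\tilde w)=b$, with $a>b>0$. The filter norms are then $a$ and $b$, and

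$$\delta=\delta_1=a-b,\qquad\delta_2=0,\qquad E_a=E_b=W^K(a^K-b^K)\|X\|.$$

**The exponents:** Set $a=C$ and let $b\uparrow a$. The ratio of the error to $\delta\|X\|$ tends to $KC^{K-1}W^K$. This factor is thus optimal in both parts of Theorem 4.4, and $KC^KW^{K-1}$ fails whenever $W>C$.

**Filter bounds on both graphs:** Take $K=2$, $a=3$ and $b=C=W=2$. Then $C$ bounds the filter on $\tilde G$ only, as the printed [S, Thm. 4.6] permits. The error is $20\|X\|$, while either choice of exponents gives the bound $16\|X\|$.

**The read-out:** The graph embeddings differ by $2W^K(a^K-b^K)=\sqrt2\,E_a$. The factor in Theorem 4.7 is attained.

**Norms of the intertwiners:** Now let $G=\tilde G$ be the unweighted path on three nodes, and choose $\psi$ with $\psi(L)=L$. Take $K=2$, $C=W=3$, $X=(0,0,1)^{\mathsf T}$, $\tilde J=\operatorname{diag}(s^2,s,1)$ and $J=\tilde J^{-1}$. Then $\delta_2=0$, and $\delta_1=O(s)$ as $s\to\infty$ because $L$ is tridiagonal. Since $(L^2)_{13}=1$, the error $9(L^2-\tilde JL^2J)X$ has first entry $9(1-s^2)$. The norm condition in Theorem 4.4(b) therefore cannot simply be dropped.

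## D Proof of Proposition 5.1

Earlier treatments pass through resolvents (Koke et al., 2023; [S, App. I.1]); for directed and more general settings see Koke (2026a,b). In the undirected case one can work with the diffusion equation directly.

The map $J^\uparrow$ is an isometry onto $\ker L_{\rm high}$ with adjoint $J^\downarrow$. So $Q=\mathrm{Id}-J^\uparrow J^\downarrow$ is the orthogonal projection onto $(\ker L_{\rm high})^\perp$, where $L_{\rm high}\ge\lambda$. Evaluating the form $\langle x,Lx\rangle=\frac12\sum_{j,k}A_{jk}|x_j-x_k|^2$ on signals constant on clusters gives $\underline L=J^\downarrow LJ^\uparrow$.

Let $\|x\|=1$ and $u(t)=e^{-tL}x$, so that $\|u(t)\|\le1$. Since $QL_{\rm high}=L_{\rm high}Q$ and $J^\downarrow L_{\rm high}=0$,

$$(Qu)'=-L_{\rm high}Qu-QL_{\rm reg}u,\qquad (J^\downarrow u)'=-\underline LJ^\downarrow u-J^\downarrow L_{\rm reg}Qu.$$

Variation of constants, applied to these equations in turn, yields

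$$\|Qu(t)\|\le e^{-\lambda t}+r\int_0^te^{-\lambda(t-s)}\,ds\le e^{-\lambda t}+\frac r\lambda,$$

$$\|J^\downarrow u(t)-e^{-t\underline L}J^\downarrow x\|\le r\int_0^t\|Qu(s)\|\,ds\le\frac{r(1+rt)}\lambda.$$

As $u=Qu+J^\uparrow J^\downarrow u$, adding the two bounds proves the proposition. $\square$

Finally, suppose every strong edge has weight at least $w$. Comparing quadratic forms gives $\lambda\ge w\lambda_0$, where $\lambda_0$ is the value of $\lambda$ when all strong edges have weight one. Since $e^{-\lambda t}\le1/(\lambda t)$, the bound is $O(1/w)$ for each fixed $t>0$, which is [S, eq. (3)].
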